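# Structured Mediation Analysis With Unobserved Confounders: A Markov Dichotomy and Sharp Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the spatial structure of an image mediator can remove unobserved mediator–outcome confounding, and how many subjects this requires. We work in the BASMU model of Xu, Yang and Kang, where a smooth latent field affects both the image and the outcome. Effects on the outcome are assumed to be absent from an unknown majority of the image. For a possibly non-stationary Whittle–Matérn kernel of order $a$, we prove that the Natural Indirect Effect (NIE) and the Natural Direct Effect (NDE) are identifiable if and only if the kernel is not Markov, that is, if and only if $a$ is not an integer. For coefficient images with $m$ derivatives, the minimax risk with $n$ subjects has exact order
$$\{\log(e+n\sin^2\pi a)\}^{-2a-2m},$$
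uniformly as $a$ crosses the integers. For the squared exponential kernel the risk is $n^{-1/2+\Theta(1/\log\log n)}$, which is nearly but never exactly parametric. One minimum-distance estimator attains all these rates without knowing the kernel or assuming a Gaussian confounder. Its confidence interval has finite-sample coverage for every kernel, and rate-optimal length for these two families.

## 1 Introduction

Mediation analysis with brain images asks how much of the effect of an exposure passes through neural activity, and where. Images cannot be randomized, so the answer may be distorted by unobserved causes of both the image and the outcome. Xu, Yang and Kang (2024) proposed to remove this distortion using the image itself. Their BASMU framework represents the confounder by a smooth subject-specific field, estimates the field from the image, and adjusts for it in the outcome model.

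Whether any method can succeed at this task has remained open. The identifiability result of Xu et al. treats the $n$ latent fields as fixed parameters, and so does not imply that a consistent estimator exists. Their bias formula contains the error in the estimated confounding term, which is not shown to vanish. Under their default prior, nominal 95% intervals for the NIE have simulated coverage 0.66, and they leave frequentist calibration open.

Related work falls into two groups. The first exploits confounding shared by many variables. Null-treatment and sparsity assumptions identify effects under a finite number of latent factors (Wang et al., 2017; Guo et al., 2022; Miao et al., 2023), and Shuai et al. (2023) and Yuan and Qu (2023) develop factor approaches to mediation. A Matérn field has infinitely many factors, so these results do not apply to it. The second group uses spatial structure. Datta and Stein (2025), Tang et al. (2026) and Huang (2026) study spatial confounding when exposure and outcome are both recorded at each location. In our problem each subject has a single outcome, and the unknown effect is a function. Recent causal methods for images, such as Li et al. (2026) and Wang et al. (2026), require candidate instruments.

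We settle the question for localized effects under the two standard kernel families. The regions with no effect on the outcome act as negative controls of unknown location. Whether they carry enough information depends on the Markov property of the latent field, which is not monotone in its smoothness. We obtain matching upper and lower bounds on the risk, together with valid confidence intervals. To our knowledge, neither the dichotomy nor the rates were previously known.

The mechanism is the *antilocality* of fractional operators: a nonzero function and its image under such an operator cannot both vanish on a ball. This property is known (Riesz, 1938; Segal and Goodman, 1965; Ghosh, Lin and Xiao, 2017), as is its logarithmic stability for the fractional Laplacian (Rüland and Salo, 2018, 2020; Ghosh et al., 2020). Those stability estimates concern a fixed order and leave the power of the logarithm unspecified. We need the exact power, variable coefficients, and the exact degeneration at the integers, and we prove these here. The argument combines the wave-equation calculus of Cheeger et al. (1982) with the extension of Caffarelli and Silvestre (2007) and Stinga and Torrea (2010).

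Section 2 gives the framework, the identifiability result and the minimax rates. Section 3 constructs the estimator and confidence interval, and Section 4 concludes. All proofs are in the Supplementary Materials.

## 2 Structured Mediation With Localized Effects Framework

Let $\mathcal S\subset\mathbb R^d$ be bounded and open, and extend functions on $\mathcal S$ by zero. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, $\|\cdot\|_j$ for the norm of the Sobolev space $H^j(\mathbb R^d)$, and $B(s,r)$ for an open ball. Fix an integer $m>d/2$, and let $\mathcal H=H_0^m(\mathcal S)$.

Subject $i=1,\dots,n$ has exposure $X_i$, observed confounders $\mathbf C_i\in\mathbb R^q$, image $M_i$ and outcome $Y_i$. The BASMU model at full spatial resolution is

$$M_i(f)=\Big\langle \alpha X_i+\sum_{k=1}^q\xi_kC_{i,k}+\eta_i,\ f\Big\rangle+\sigma_MW_i(f),\qquad f\in L^2(\mathcal S),\tag{1}$$

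$$Y_i=M_i(\beta)+\gamma X_i+\sum_{k=1}^q\zeta_kC_{i,k}+\langle\nu,\eta_i\rangle+\epsilon_{Y,i}.\tag{2}$$

Here $W_i$ is Gaussian white noise, $\eta_i$ is the unobserved confounding field, and $\xi_k\in L^2(\mathcal S)$. Taking $f$ to be the indicator of a voxel gives the voxel total $M_i(\Delta s_j)$ of Xu et al. We treat $\sigma_M>0$ as known, since $J^{-1}\sum_{j\le J}M_1(f_j)^2\to\sigma_M^2$ almost surely for any orthonormal sequence $(f_j)$.

We adopt the causal assumptions of Xu et al., which require ignorability given $(\mathbf C_i,\eta_i)$. For a unit change in exposure, the NDE is then $\gamma$, the spatially varying NIE is $\mathcal E(s)=\alpha(s)\beta(s)$, and the scalar NIE is $\mathcal E=\langle\alpha,\beta\rangle$.

Fix $R\ge2$ and $r>0$, and put $\mathcal S_r=\{s:B(s,r)\subset\mathcal S\}$. We take $r$ small enough that a ball of radius $2r$ has less than half the volume of $\mathcal S_r$.

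**Assumption 1.** (i) The design $(\mathbf X,\mathbf C)$ is fixed and has rank $q+1\le n/2$. The residual $\tilde{\mathbf X}$ of $\mathbf X$ on $\mathbf C$ satisfies $|\tilde{\mathbf X}|^2\ge n/R^2$. (ii) The triples $(\eta_i,W_i,\epsilon_{Y,i})$ are i.i.d., with independent centered components, $\mathbb E\|\eta_i\|^4\le R^4$ and $\mathbb E\epsilon_{Y,i}^4\le R^4$.

**Assumption 2.** (i) The functions $\alpha,\beta,\nu$ belong to $\mathcal H$ and have $\|\cdot\|_m$ norm at most $R$. (ii) The set
$$\{s\in\mathcal S_r:\ \beta=\nu=0\text{ on }B(s,r)\}$$
has more than half the volume of $\mathcal S_r$.

*Remark.* Under Assumption 1, $\eta_i$ confounds the mediator and the outcome, its law does not depend on the design, and it need not be Gaussian. Assumption 2(ii) is a spatial majority rule in the spirit of Kang et al. (2016) and Miao et al. (2023). It expresses two premises of BASMU, that active regions are small and that $\nu$ is sparse. The null region is unknown, and the supports of $\beta$ and $\nu$ may coincide.

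Let $\Theta$ be the set of $\theta=(\alpha,\beta,\nu)$ satisfying Assumption 2. Let $\mathcal P(K)$ be the set of models satisfying both assumptions in which $\eta_i$ has covariance operator $K$. The second moments of the data are

$$\operatorname{Cov}\{M_i(f),M_i(g)\}=\langle f,(K+\sigma_M^2)g\rangle,\qquad \operatorname{Cov}\{M_i(f),Y_i\}=\langle f,\Psi_\theta\rangle,$$

where

$$\Psi_\theta=\sigma_M^2\beta+K(\beta+\nu).\tag{3}$$

Hence $K$ and $\Psi_\theta$ are identified. So are $\alpha$ and the total effect $\gamma+\mathcal E$, from the means. The difficulty is to recover $\beta$ from (3).

Smoothness or low rank alone does not suffice. If $K\psi=\lambda\psi$ with $\lambda>0$, adding a multiple of $(\psi,-(1+\sigma_M^2/\lambda)\psi)$ to $(\beta,\nu)$ leaves (3) unchanged. For Gaussian fields this is the classical non-identifiability of errors-in-variables regression (Reiersøl, 1950). The question is whether localization removes it.

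### 2.1 Identifiability Under Whittle–Matérn Confounders

A Whittle–Matérn kernel of order $a>d/2$ (Lindgren et al., 2011) has covariance operator

$$Kf=1_{\mathcal S}\,\varsigma A^{-a}(\varsigma f),\qquad A=\kappa^2-\nabla\cdot(\mathbf H\nabla)\quad\text{on }L^2(\mathbb R^d).\tag{4}$$

The functions $\kappa(s),\varsigma(s)$ and the symmetric matrix $\mathbf H(s)$ are smooth, bounded together with each derivative, and bounded below by a positive constant. They allow the range, amplitude and anisotropy to vary over the image. Constant coefficients with $\mathbf H=\mathbf I$ give the usual Matérn kernel with smoothness $\tau=a-d/2$.

We call the kernel *Markov* if $a$ is an integer, in which case the precision operator $\varsigma^{-1}A^a\varsigma^{-1}$ is a differential operator. For stationary Gaussian fields this is equivalent to the spatial Markov property (Rozanov, 1977). In the results on specific kernels we take $R^2\ge2\operatorname{tr}K$, so that $\mathcal P(K)$ contains Gaussian models.

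**Proposition 1.** *Let $K$ be given by (4).*

*(i) If $a$ is not an integer, two models in $\mathcal P(K)$ that give the data the same means and covariances have the same $\alpha,\beta,\nu$ and $\gamma$.*

*(ii) Let $a$ be an integer. Take any Gaussian model in $\mathcal P(K)$ with $\alpha\beta\not\equiv0$ and $\operatorname{Var}(\epsilon_{Y,i})>0$, for which the bounds on $\beta$, $\nu$ and $\epsilon_{Y,i}$ are strict. Another model in $\mathcal P(K)$ gives the data the same distribution but has a different NIE and NDE. Its coefficients $\beta,\nu$ differ from the original ones only inside $\{\alpha\beta\neq0\}$.*

In three dimensions, the familiar closed-form kernels $\tau=1/2,3/2,5/2$ are all Markov. For these, even exact knowledge of the active region does not identify the NIE. In two dimensions the same values of $\tau$ do identify it.

### 2.2 Minimax Analysis With Unobserved Confounders

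Define the minimax risk
$$\mathcal R_n^{\rm NIE}(K)=\inf_{\widehat{\mathcal E}}\ \sup_{\mathcal P(K)}\ \mathbb E|\widehat{\mathcal E}-\mathcal E|,$$
where the estimator may depend on $K$. Define $\mathcal R_n^{\rm NDE}(K)$ in the same way for $\gamma$, and $\mathcal R_n^{\rm map}(K)$ for the function $\mathcal E(\cdot)$ with loss $\|\cdot\|$.

Throughout, $c$ and $C$ denote positive constants that may depend on $\mathcal S,r,m,R,\sigma_M$, the kernel and the confidence level, but not on $n$ or the design. For (4) we let $a$ range over a compact interval $I\subset(d/2,\infty)$. The constants then depend on $\kappa,\mathbf H,\varsigma$ and $I$, but not on $a$.

**Theorem 1.** *Let $K$ be given by (4), and put $L_n=\log(e+n\sin^2\pi a)$. Uniformly in $n$ and $a\in I$,*
$$\mathcal R_n^{\rm NIE}(K)\asymp\mathcal R_n^{\rm NDE}(K)\asymp L_n^{-2a-2m},\qquad \mathcal R_n^{\rm map}(K)\asymp L_n^{-2a-m}.$$

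**Theorem 2.** *Let $K$ have kernel $\sigma_\eta^2\exp(-|s-s'|^2/\rho^2)$, with $\sigma_\eta,\rho>0$. For all large $n$, both $\mathcal R_n^{\rm NIE}(K)$ and $\mathcal R_n^{\rm NDE}(K)$ lie between*
$$n^{-1/2}\exp\Big(\frac{c\log n}{\log\log n}\Big)\quad\text{and}\quad n^{-1/2}\exp\Big(\frac{C\log n}{\log\log n}\Big).$$

*Remark.* The lower bounds hold even if all variables are Gaussian, the kernel is known, and $\alpha,\beta,\nu$ are known to be supported in one specified ball of radius $r$. Not knowing the null region therefore costs nothing in these rates.

*Implications.* (a) Under a Whittle–Matérn confounder, the effective sample size is $n\sin^2\pi a$. If the order $a_n\in I$ varies with $n$, uniformly consistent estimation is possible exactly when $\sqrt n\operatorname{dist}(a_n,\mathbb Z)\to\infty$. (b) No procedure, whatever its prior, has a uniform polynomial rate under such a confounder. A small risk $\varepsilon$ requires $\log(n\sin^2\pi a)$ to be of order at least $\varepsilon^{-1/(2a+2m)}$. (c) Under a squared exponential confounder, spatial structure removes infinite-dimensional confounding at almost the parametric rate.

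## 3 Minimum-Distance Estimation

We estimate the population moments and never the individual fields $\eta_i$. For a linear functional $\ell$ on $\mathcal H$, put
$$\|\ell\|_*=\sup\{|\ell(f)|:f\in\mathcal H,\ \|f\|_m\le1\}.$$
Functions act as functionals through $\langle\cdot,\cdot\rangle$. If $(e_l)$ is an orthonormal basis of $\mathcal H$, then $\|\ell\|_*^2=\sum_l\ell(e_l)^2$. The Sobolev embedding bounds $\sum_le_l(s)^2$ uniformly in $s$, so $T_m=\sum_l\|e_l\|^2$ is finite. In particular, $\|M_i\|_*<\infty$ almost surely.

Let $\Pi$ project onto the orthogonal complement of the columns of $(\mathbf X,\mathbf C)$. Put $n'=n-q-1$ and $\mathbf M(f)=(M_i(f))_{i\le n}$. Define

$$\tilde\alpha(f)=\frac{\tilde{\mathbf X}^{\rm T}\mathbf M(f)}{|\tilde{\mathbf X}|^2},\qquad \widehat\Psi(f)=\frac{\mathbf M(f)^{\rm T}\Pi\mathbf Y}{n'},\qquad (\widehat Kg)(f)=\frac{\mathbf M(f)^{\rm T}\Pi\mathbf M(g)}{n'}-\sigma_M^2\langle f,g\rangle .$$

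For a candidate $\theta'\in\Theta$, the criterion is

$$D_n(\theta')=\|\tilde\alpha-\alpha'\|_*+\|\widehat\Psi-\sigma_M^2\beta'-\widehat K(\beta'+\nu')\|_* .\tag{5}$$

Let $\widehat\theta$ be the first element of a fixed dense sequence in $\Theta$ with $D_n(\widehat\theta)<\inf_\Theta D_n+n^{-1/2}$. The estimators are
$$\widehat{\mathcal E}(s)=\widehat\alpha(s)\widehat\beta(s),\qquad\widehat{\mathcal E}=\langle\widehat\alpha,\widehat\beta\rangle,\qquad\widehat\gamma=\tilde{\mathbf X}^{\rm T}\mathbf Y/|\tilde{\mathbf X}|^2-\widehat{\mathcal E}.$$

For inference at level $1-p_0$, with $0<p_0\le1/4$, put $R_1=R+2\sigma_M$ and
$$C_*=RR_1\sqrt{T_m}+6RR_1^2\sqrt{T_m}+4RR_1^2T_m,\qquad \widehat\Theta=\{\widehat\theta\}\cup\Big\{\theta'\in\Theta:D_n(\theta')<\frac{C_*}{\sqrt{np_0}}\Big\}.$$
Let $\widehat{\rm CI}$ be the smallest closed interval containing $\langle\alpha',\beta'\rangle$ for all $\theta'\in\widehat\Theta$. None of these definitions uses the kernel.

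**Theorem 3.** *(i) For every $K$ and every model in $\mathcal P(K)$, $\Pr(\mathcal E\in\widehat{\rm CI})\ge1-p_0$.*

*(ii) The estimators above attain the upper bounds of Theorems 1 and 2. The expected length of $\widehat{\rm CI}$ obeys the same upper bounds as the risk for the NIE.*

*(iii) For the kernels of Theorems 1 and 2, any interval with coverage at least $1-p_0$ over $\mathcal P(K)$ has worst-case expected length obeying the lower bounds for the NIE. This remains true if the worst case is taken only over models with $\beta=\nu=0$.*

## 4 Conclusion and Discussion

Spatial structure can remove unobserved confounding from image mediation analysis without instruments or designated negative controls. For localized effects, it fails under Markov Whittle–Matérn kernels, succeeds at a logarithmic rate under all other Whittle–Matérn kernels, and succeeds at a nearly parametric rate under the squared exponential kernel. The kernel is itself identified from the images, and the interval of Section 3 adjusts its length to it automatically.

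The results have several limitations. They are worst-case statements, and we have not evaluated the constants in the rates or the performance at realistic sample sizes. The user must specify $R,r,m$, and minimizing (5) is a nonconvex problem for which we give no efficient algorithm. The lower bounds use Gaussian fields, so methods that assume and exploit non-Gaussianity may do better on smaller models. Unobserved confounding of the exposure is outside our framework.

# Supplementary Materials

## S1 Table of Notations

| Notation | Description |
|---|---|
| $\Psi_\theta$ | Image–outcome covariance, equation (3) |
| $d_K(\theta,\theta')$ | $\lVert\alpha-\alpha'\rVert_*+\lVert\Psi_\theta-\Psi_{\theta'}\rVert_*$ |
| $\delta$ | $\lvert\sin\pi a\rvert$ |
| $\Lambda$ | $\sup_s\lVert\mathbf H(s)\rVert^{1/2}$, the maximal wave speed |
| $t_0$ | $r/(4\Lambda)$ |
| $B_*$ | A fixed ball $B(s_*,r)\subset\mathcal S$ |
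| $\chi$ | A function in $C_c^\infty(B_*)$ with $0\le\chi\le1$, equal to 1 on $B(s_*,r/2)$ |

By the choice of $r$, Assumption 2(ii) holds whenever $\beta$ and $\nu$ vanish outside $B_*$.

## S2 Lemmas for a General Kernel

**Lemma 1.** *Let $\theta$ be the true parameter. Then $\Pr(\theta\in\widehat\Theta)\ge1-p_0$. Moreover, there is a random variable $\Upsilon\ge1$ with $\mathbb E\Upsilon^2\le C$ such that $d_K(\theta,\theta')\le\Upsilon/\sqrt n$ for all $\theta'\in\widehat\Theta$. Finally, $\mathbb E|\widehat\gamma-\gamma|\le\mathbb E|\widehat{\mathcal E}-\mathcal E|+C/\sqrt n$.*

*Proof.* Put $Z_i(f)=\langle\eta_i,f\rangle+\sigma_MW_i(f)$ and $V_i=Z_i(\beta)+\langle\nu,\eta_i\rangle+\epsilon_{Y,i}$. Then

$$Y_i=(\gamma+\mathcal E)X_i+\sum_k(\zeta_k+\langle\xi_k,\beta\rangle)C_{i,k}+V_i.\tag{S.1}$$

The $L^4$ norms of $Z_i(f)$ and $V_i$ are at most $R_1\|f\|$ and $3RR_1$. The last assertion follows from (S.1) and Assumption 1(i).

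Let $(x_i,y_i)$ be i.i.d. centered pairs. Then $\mathbf x^{\rm T}\Pi\mathbf y/n'$ is unbiased for $\mathbb Ex_1y_1$. Its diagonal and off-diagonal parts are uncorrelated, so its variance is at most
$$\frac{2}{n'^2}\sum_{i,j}\Pi_{ij}^2\,(\mathbb Ex_1^4\,\mathbb Ey_1^4)^{1/2}\le\frac4n(\mathbb Ex_1^4\,\mathbb Ey_1^4)^{1/2}.$$
Since $\Pi$ removes the means, we may apply this to $(Z_i(e_l),V_i)$ and $(Z_i(e_l),Z_i(e_{l'}))$. Summing over the basis gives
$$\mathbb E\|\widehat\Psi-\Psi_\theta\|_*^2\le\frac{36R^2R_1^4T_m}{n},\qquad \mathbb E\|\widehat K-K\|_{\rm op}^2\le\frac{4R_1^4T_m^2}{n}.$$
Here the operator norm is from $\mathcal H$ to its dual, and we bounded it by the Hilbert–Schmidt norm. Similarly, $\mathbb E\|\tilde\alpha-\alpha\|_*^2\le R^2R_1^2T_m/n$. Thus
$$\Xi=\|\tilde\alpha-\alpha\|_*+\|\widehat\Psi-\Psi_\theta\|_*+2R\|\widehat K-K\|_{\rm op}$$
satisfies $\mathbb E\Xi^2\le C_*^2/n$.

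The triangle inequality gives $|D_n(\theta')-d_K(\theta,\theta')|\le\Xi$ for all $\theta'\in\Theta$. In particular $D_n(\theta)\le\Xi$, and Markov's inequality proves the first assertion. The second holds with $\Upsilon=1+C_*/\sqrt{p_0}+2\sqrt n\,\Xi$. ∎

**Lemma 2.** *Let $\theta,\theta'\in\Theta$ with $d_K(\theta,\theta')\le\varepsilon$, and put $u=\beta+\nu-\beta'-\nu'$. Then $\|u\|_m\le4R$, and there is a ball $B\subset\mathcal S$ of radius $r$ such that*

$$u=0\text{ on }B,\qquad|\langle Ku,g\rangle|\le\varepsilon\|g\|_m\quad\text{for all }g\in C_c^\infty(B).\tag{S.2}$$

*Moreover,*

$$|\langle\alpha,\beta\rangle-\langle\alpha',\beta'\rangle|\le C(\varepsilon+\|Ku\|_*),\qquad\|\alpha\beta-\alpha'\beta'\|\le C(\sqrt\varepsilon+\|Ku\|).\tag{S.3}$$

*Proof.* The two majority sets in Assumption 2(ii) intersect, so $\beta,\nu,\beta',\nu'$ vanish on a common ball $B$. By (3),
$$\|\sigma_M^2(\beta-\beta')+Ku\|_*\le\varepsilon.$$
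This gives (S.2), and also $\sigma_M^2\|\beta-\beta'\|_*\le\varepsilon+\|Ku\|_*$. The first bound in (S.3) follows by writing the difference as $\langle\alpha-\alpha',\beta'\rangle+\langle\alpha,\beta-\beta'\rangle$.

Testing against $\beta-\beta'$ gives $\sigma_M^2\|\beta-\beta'\|^2\le2R\varepsilon+\|Ku\|\|\beta-\beta'\|$. Likewise $\|\alpha-\alpha'\|^2\le2R\varepsilon$. The second bound follows because $\mathcal H$ embeds in $L^\infty$. ∎

The next lemma adapts the usual two-point argument (Donoho and Liu, 1991; Low, 1997).

**Lemma 3.** *Suppose $2\operatorname{tr}K\le R^2$. Let $\theta\in\Theta$ satisfy $\|\nu\|\le1/(2R)$ and $n\|\Psi_\theta\|^2\le\sigma_M^2/4$. Then*
$$\min\{\mathcal R_n^{\rm NIE}(K),\mathcal R_n^{\rm NDE}(K)\}\ge|\langle\alpha,\beta\rangle|/4,\qquad\mathcal R_n^{\rm map}(K)\ge\|\alpha\beta\|/4.$$
*Any interval for $\mathcal E$ with coverage at least $3/4$ over $\mathcal P(K)$ has expected length at least $|\langle\alpha,\beta\rangle|/4$ at a model with parameter $(\alpha,0,0)$.*

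*Proof.* We construct two models with $\xi_k=0$, $\zeta_k=0$ and Gaussian $\eta_i,\epsilon_{Y,i}$. The field is admissible because $\mathbb E\|\eta_i\|^4\le3(\operatorname{tr}K)^2\le R^4$.

The first model has parameter $(\alpha,0,0)$, $\gamma=0$ and error variance 1. The second has parameter $\theta$ and $\gamma=-\langle\alpha,\beta\rangle$, so that $Y_i=V_i$ by (S.1). Its error variance is $1-\operatorname{Var}(\langle\nu,\eta_i\rangle\mid Z_i)$, a constant in $[3/4,1]$.

The images have the same law in both models. Given the images, $Y_i$ is $N(0,1)$ in the first and $N(Z_i(g),1)$ in the second, where $g=(K+\sigma_M^2)^{-1}\Psi_\theta$. The Kullback–Leibler divergence is therefore
$$\frac n2\langle\Psi_\theta,(K+\sigma_M^2)^{-1}\Psi_\theta\rangle\le\frac18 .$$
By Pinsker's inequality the total variation distance is at most $1/4$.

If a target differs by $\Delta$ between the models, the two risks of any estimator sum to at least $3\Delta/4$. This proves the risk bounds. A valid interval contains both values of $\mathcal E$ with probability at least $1/4$ under the first model, which proves the length bound. ∎

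## S3 Lemmas on Fractional Powers

The operator $A$ is self-adjoint and bounded below by a positive constant. We use three standard results.

**(F1) Elliptic regularity.** For integers $j\ge0$, the domain of $A^{j/2}$ is $H^j(\mathbb R^d)$, and $\|A^{j/2}f\|\asymp\|f\|_j$.

**(F2) Finite propagation speed.** The function $\cos(t\sqrt A)f$ is supported within distance $\Lambda|t|$ of the support of $f$.

**(F3) Propagation of smallness** (Alessandrini et al., 2009, Theorem 5.1). Let $U\in H^1(\Omega)$ solve $\operatorname{div}(\mathbf A\nabla U)+VU=0$ in a bounded connected open set $\Omega$. Here $\mathbf A$ is symmetric, uniformly elliptic and Lipschitz, and $V$ is bounded. If $\Omega'\Subset\Omega$ is connected and open, and $B_0\subset\Omega'$ is a ball, then
$$\|U\|_{L^2(\Omega')}\le C\|U\|_{L^2(B_0)}^{\mu_0}\|U\|_{L^2(\Omega)}^{1-\mu_0}.$$
The constants $C$ and $\mu_0\in(0,1)$ depend only on the coefficient bounds, $\Omega$, $\Omega'$ and the radius of $B_0$.

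The following identity is the source of the factor $\sin\pi a$ in both halves of Theorem 1.

**Lemma 4.** *Let $f\in L^2(\mathbb R^d)$ and $\varphi\in C_c^\infty(\mathbb R^d)$. Suppose that $w(t)=\langle f,\cos(t\sqrt A)\varphi\rangle$ vanishes near $t=0$. For every $b>0$,*
$$\langle f,A^b\varphi\rangle=-\frac{\Gamma(1+2b)\sin\pi b}{\pi}\int_{\mathbb R}\frac{w(t)}{|t|^{1+2b}}\,dt.$$

*Proof.* For $0<b<1$ and $\omega>0$,
$$\omega^{2b}=\frac{\Gamma(1+2b)\sin\pi b}{\pi}\int_{\mathbb R}\frac{1-\cos t\omega}{|t|^{1+2b}}\,dt.$$
The spectral theorem and $w(0)=0$ give the claim for these $b$. Both sides of the claim are holomorphic in $\operatorname{Re}b>0$. For the left side this follows from (F1). For the right side it holds because $w$ is bounded and vanishes near zero. ∎

**Lemma 5.** *There are constants $C,\mu>0$, independent of $a\in I\setminus\mathbb Z$, with the following property. Let $v\in L^2(\mathcal S)$ satisfy $\|v\|\le1$ and vanish on a ball $B=B(s_0,r)\subset\mathcal S$. Suppose that $0<\varepsilon\le\delta$ and*
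$$|\langle A^{-a}v,g\rangle|\le\varepsilon\|g\|_m\quad\text{for all }g\in C_c^\infty(B).$$
*Then $\|e^{-t_0\sqrt A}v\|\le C(\varepsilon/\delta)^\mu$.*

*Proof.* Put $\bar\varepsilon=\varepsilon/\delta$, $k=\lceil a\rceil+1$, $b=k-a\in(1,2)$ and $J=m+2k$. Note that $|\sin\pi b|=\delta$, and that $k$ takes finitely many values as $a$ ranges over $I$.

*Step 1: moment bounds.* Let $\varphi\in C_c^\infty(B(s_0,r/2))$ with $\|\varphi\|_J\le1$, and put $w(t)=\langle v,\cos(t\sqrt A)\varphi\rangle$. This function is even and bounded by 1. By (F2), it vanishes on $[-2t_0,2t_0]$.

For real $|z|\le t_0$, let $\varphi_z=\cos(z\sqrt A)\varphi$. By (F1) and (F2), $A^k\varphi_z\in C_c^\infty(B)$ and $\|A^k\varphi_z\|_m\le C$. Hence
$$|\langle v,A^b\varphi_z\rangle|=|\langle A^{-a}v,A^k\varphi_z\rangle|\le C\varepsilon .$$
We also have $\langle v,\cos(t\sqrt A)\varphi_z\rangle=\{w(t+z)+w(t-z)\}/2$. By Lemma 4, the even function
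$$F(z)=\int_{|t|\ge2t_0}|t|^{-1-2b}(1-z/t)^{-1-2b}w(t)\,dt$$
therefore satisfies $|F(z)|\le C\bar\varepsilon$ on $[-t_0,t_0]$.

The function $F$ is holomorphic in $|z|<2t_0$ and bounded by $C$ on $|z|\le3t_0/2$. Apply the two-constants theorem in the latter disc, slit along $[-t_0,t_0]$. It gives $|F(z)|\le C\bar\varepsilon^{\mu_1}$ for all complex $|z|\le t_0$, with an absolute constant $\mu_1>0$.

Put $m_j=\int|t|^{-1-2b}t^{-j}w(t)\,dt$. The $j$th Taylor coefficient of $F$ is $\binom{2b+j}{j}m_j$, and this binomial coefficient is at least 1. Cauchy's inequality yields

$$|m_j|\le C\bar\varepsilon^{\mu_1}t_0^{-j}\qquad(j\ge0).\tag{S.4}$$

*Step 2: an extension that is small near $s_0$.* For $y>0$ define
$$U(\cdot,y)=\int_{\mathbb R}(t^2+y^2)^{-b-1/2}\cos(t\sqrt A)v\,dt=\Phi(y,\sqrt A)v .$$
Basset's integral and the Laplace representation of the modified Bessel function give
$$\Phi(y,\omega)=\frac{2\pi e^{-y\omega}}{\Gamma(b+1/2)^2(2y)^{2b}}\int_0^\infty e^{-x}\{x(x+2y\omega)\}^{b-1/2}\,dx .$$
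Thus, for $y\in[t_0/8,t_0]$ and $\omega\ge0$,

$$c\,e^{-y\omega}\le\Phi(y,\omega)\le C(1+\omega)^2e^{-y\omega}.\tag{S.5}$$

The function $U$ is smooth for $y>0$, and (S.5) gives $\|U(\cdot,y)\|_J\le C$ on this range.

For $0<y\le t_0/2$, the binomial series and (S.4) give
$$|\langle U(\cdot,y),\varphi\rangle|=\Big|\sum_{j\ge0}\binom{-b-1/2}{j}y^{2j}m_{2j}\Big|\le C\bar\varepsilon^{\mu_1},$$
since the binomial coefficients grow polynomially. This holds for every $\varphi$ allowed in Step 1. Take $\varphi=c\chi_0U(\cdot,y)$, where $\chi_0\in C_c^\infty(B(s_0,r/2))$ is nonnegative and equals 1 on $B(s_0,r/4)$. We obtain

$$\int_{B(s_0,r/4)}U(s,y)^2\,ds\le C\bar\varepsilon^{\mu_1}\qquad(t_0/4\le y\le t_0/2).\tag{S.6}$$

*Step 3: propagation over $\mathcal S$.* The operator $\partial_t^2+\partial_y^2+(1+2b)y^{-1}\partial_y$ annihilates $(t^2+y^2)^{-b-1/2}$. Integrating by parts in $t$ gives $\partial_y^2\Phi+(1+2b)y^{-1}\partial_y\Phi=\omega^2\Phi$. Consequently
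$$\partial_y(y^{1+2b}\partial_yU)+\nabla_s\cdot(y^{1+2b}\mathbf H\nabla_sU)-y^{1+2b}\kappa^2U=0 .$$

Fix balls with $\mathcal S\subset B'\Subset B''$, and put $\Omega'=B'\times(t_0/4,t_0/2)$ and $\Omega=B''\times(t_0/8,t_0)$. On $\Omega$ the coefficient bounds are uniform in $b$, and $\|U\|_{L^2(\Omega)}\le C$. The cylinder in (S.6) contains a ball of fixed radius. By (F3), $\|U\|_{L^2(\Omega')}\le C\bar\varepsilon^{2\mu}$ for some $\mu>0$.

*Step 4: positivity.* Use the lower bound in (S.5), and then the fact that $v$ vanishes outside $\mathcal S$:
$$c\,\|e^{-t_0\sqrt A}v\|^2\le\int_{t_0/4}^{t_0/2}\langle U(\cdot,y),v\rangle\,dy\le C\|U\|_{L^2(\Omega')}\le C\bar\varepsilon^{2\mu}.\qquad∎$$

The last lemma constructs localized functions on which $A^a$ is almost local.

**Lemma 6.** *Fix an integer $J\ge1$. For every integer $N\ge J$ there is $\psi\in C_c^\infty(B(s_*,r/4))$ with $\|\psi\|=1$ such that*
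$$\|A^{j/2}\psi\|\le CN^j\quad\text{for all real }j\in[0,J],\qquad\|(1-\chi)A^a\psi\|\le C\delta e^{-N}\quad\text{for all }a\in I.$$
*The constant $C$ does not depend on $N$ or $a$.*

*Proof.* Fix $\varphi\in C_c^\infty(B(0,1))$ with $\|\varphi\|=1$. For $h\le1$ put $\varphi_h(s)=h^{-d/2}\varphi((s-s_*)/h)$. Let $\omega$ be a random variable whose law is the spectral measure of $h\sqrt A$ at $\varphi_h$. Ellipticity and scaling give
$$\mathbb E\omega^2=h^2\langle A\varphi_h,\varphi_h\rangle\ge c,\qquad\mathbb E\omega^4=h^4\|A\varphi_h\|^2\le C.$$
By the Paley–Zygmund and Markov inequalities, $\Pr(c_1\le\omega\le C_1)\ge c_1$ for constants $0<c_1<C_1$ independent of $h$.

Put $T=h\sqrt A/C_1$ and $p(x)=x^{-2}\sin^4x$. Since $p>0$ on $(0,1]$, we have $\|p(T)\varphi_h\|\ge c_0$ for some $c_0\in(0,1)$ independent of $h$. Jensen's inequality gives
$$Z_N:=\|p(T)^N\varphi_h\|\ge c_0^N.$$
Let $h=\ell/N$, with a small constant $\ell\le1$ chosen below, and define
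$$\phi=Z_N^{-1}\Big(\frac{\sin T}{T}\Big)^{4N}\varphi_h,\qquad\psi=T^{2N}\phi=Z_N^{-1}p(T)^N\varphi_h .$$
Both functions are smooth, $\|\psi\|=1$ and $\|\phi\|\le c_0^{-N}$.

*Support.* By (F2), the operator $\sin T/T=\int_0^1\cos(tT)\,dt$ enlarges supports by at most $\Lambda h/C_1$. So $\phi$ is supported within distance $\ell(1+4\Lambda/C_1)$ of $s_*$, which is less than $r/4$ for small $\ell$. The same holds for $\psi$, because $T^{2N}$ is a differential operator.

*Derivatives.* Let $x_0=c_0^{-1/2}$. For $x\ge x_0$ and $j\le J$, we have $x^jp(x)^N\le x^{j-2N}\le x_0^jc_0^N$. Splitting the spectrum of $T$ at $x_0$ gives $\|T^j\psi\|\le2x_0^j$. For fixed $\ell$ this is the first asserted bound.

*Leakage.* Let $\|f\|=1$ and $f=0$ on $B(s_*,r/2)$. The function $\langle f,\cos(t\sqrt A)\phi\rangle$ vanishes for $|t|\le t_0$ and is bounded by $c_0^{-N}$. Lemma 4 with $b=a+N$ gives
$$|\langle f,A^a\psi\rangle|=\Big(\frac{\ell}{C_1N}\Big)^{2N}|\langle f,A^{a+N}\phi\rangle|\le\Big(\frac{\ell}{C_1N}\Big)^{2N}\frac{\delta\,\Gamma(1+2a+2N)}{\pi(a+N)\,c_0^N\,t_0^{2a+2N}} .$$
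Since $\Gamma(1+2a+2N)\le C^NN^{2N}$, the right side is at most $C\delta(C_2\ell^2)^N$, with $C_2$ independent of $\ell$, $N$ and $a$. Choose $\ell$ so that also $C_2\ell^2\le1/e$, and take the supremum over $f$. ∎

## S4 Proof of Proposition 1

**Proof of Part (i).** Equal means and covariances give $d_K(\theta,\theta')=0$. Let $u$ be as in Lemma 2, and apply (S.2) to test functions $g/\varsigma$. It shows that $v=\varsigma u$ and $A^{-a}v$ both vanish on $B$. After rescaling $v$, Lemma 5 applies for every small $\varepsilon$, so $e^{-t_0\sqrt A}v=0$. Hence $u=0$.

Equation (3) now gives $\beta=\beta'$, and therefore $\nu=\nu'$. The means determine $\alpha$ and $\gamma+\mathcal E$, so $\gamma=\gamma'$.

**Proof of Part (ii).** Choose a smooth $\psi$ with compact support in the open set $\{\alpha\beta\ne0\}$ and with $\langle\alpha,\psi\rangle\neq0$. Put $g=\varsigma^{-1}A^a(\varsigma^{-1}\psi)$. Since $a$ is an integer, $g$ is smooth and supported in the support of $\psi$, and $Kg=\psi$. Define
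$$\beta_t=\beta+t\psi,\qquad\nu_t=\nu-t\psi-t\sigma_M^2g,\qquad\gamma_t=\gamma-t\langle\alpha,\psi\rangle,\qquad\zeta_{k,t}=\zeta_k-t\langle\xi_k,\psi\rangle .$$

The law of $M_i$ is unchanged. So are the mean of $Y_i$, by (S.1), and the covariance (3). For small $t$, the variance of $Y_i$ can be preserved by a small change in $\operatorname{Var}(\epsilon_{Y,i})$, and both assumptions still hold. The data are jointly Gaussian, so their law does not depend on $t$. The NIE changes by $t\langle\alpha,\psi\rangle$ and the NDE by the opposite amount. ∎

## S5 Proof of Theorem 1

**Upper bounds.** Let $\theta'\in\widehat\Theta$. Take $\varepsilon=\Upsilon/\sqrt n$ from Lemma 1, and $u$ and $B$ from Lemma 2. Put $v=c\varsigma u$. For a small enough constant $c$, we have $\|v\|\le1$ and $\|A^{m/2}v\|\le1$, and (S.2) gives
$$|\langle A^{-a}v,g\rangle|\le\varepsilon\|g\|_m\qquad(g\in C_c^\infty(B)).$$
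Let $L=\log(e+\delta/\varepsilon)$. We claim that

$$\|A^{-j/2}v\|\le CL^{-j-m}\qquad(0\le j\le2a+m).\tag{S.7}$$

If $\varepsilon>\delta$, which includes the case of integer $a$, then $1\le L\le2$ and the claim is immediate. Otherwise Lemma 5 gives $\|e^{-t_0\sqrt A}v\|\le Ce^{-\mu L}$. Splitting the spectrum of $\sqrt A$ at $N=\mu L/(2t_0)$ yields
$$\|A^{-j/2}v\|\le Ce^{t_0N}\|e^{-t_0\sqrt A}v\|+N^{-j-m}\|A^{m/2}v\|\le Ce^{-\mu L/2}+CL^{-j-m},$$
which proves (S.7).

By (F1) and duality,
$$\|Ku\|\le C\|A^{-a}v\|\le CL^{-2a-m},\qquad\|Ku\|_*\le C\|A^{-a-m/2}v\|\le CL^{-2a-2m}.$$
To replace $L$ by $L_n$, note that
$$L_n\le2\log(e+\delta\sqrt n)\le2(L+\log\Upsilon)\le2L(1+\log\Upsilon).$$
Every fixed moment of $\log\Upsilon$ is bounded, and $\mathbb E(\varepsilon+\sqrt\varepsilon)\le Cn^{-1/4}\le CL_n^{-2a-2m}$. Substituting in (S.3) gives

$$\mathbb E\sup_{\theta'\in\widehat\Theta}|\langle\alpha',\beta'\rangle-\mathcal E|\le CL_n^{-2a-2m},\qquad\mathbb E\sup_{\theta'\in\widehat\Theta}\|\alpha'\beta'-\alpha\beta\|\le CL_n^{-2a-m}.\tag{S.8}$$

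Since $\widehat\theta\in\widehat\Theta$, this proves the bounds for the NIE and the map. Lemma 1 gives the bound for the NDE.

**Lower bounds.** Fix an integer $J\ge m+2\max I$, and let $N=\lceil L_n\rceil+J$. Then $N\le CL_n$ and $n\delta^2e^{-2N}\le1$. Take $\psi$ from Lemma 6. For a small constant $c_2$, put $\lambda=c_2N^{-2a-m}$ and
$$\alpha=c_2N^{-m}\psi/\varsigma,\qquad\beta=\lambda\varsigma\psi,\qquad\nu=-\beta-\lambda\sigma_M^2\varsigma^{-1}\chi A^a\psi .$$
These functions belong to $C_c^\infty(B_*)$. By (F1) and Lemma 6, their $\|\cdot\|_m$ norms are at most $Cc_2$. By (3) and (4),
$$\Psi_\theta=\lambda\sigma_M^21_{\mathcal S}\,\varsigma\{\psi-A^{-a}(\chi A^a\psi)\}=\lambda\sigma_M^21_{\mathcal S}\,\varsigma A^{-a}\{(1-\chi)A^a\psi\}.$$
Hence $n\|\Psi_\theta\|^2\le Cc_2^2\,n\delta^2e^{-2N}\le Cc_2^2$, and Lemma 3 applies when $c_2$ is small.

Since $\langle\alpha,\beta\rangle=c_2^2N^{-2a-2m}$, we obtain the lower bounds for the NIE and NDE. For the map, replace $\alpha$ by $c_2\chi$. This leaves $\Psi_\theta$ unchanged and gives $\|\alpha\beta\|\ge cN^{-2a-m}$. ∎

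## S6 Proof of Theorem 2

The upper bound uses polynomial extrapolation of an analytic function, a classical idea (see Demanet and Townsend, 2019). Translate coordinates so that $s_*=0$.

For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients. For a ball $B\subset\mathcal S$ of radius $r$, let $\|\cdot\|_{*,B}$ be the dual norm of $H_0^m(B)$. We first show that

$$|P|_1\le C^N\|P\|_{*,B}\qquad(\deg P\le N,\ N\ge1).\tag{S.9}$$

Take a cube $Q$ of fixed size inside the concentric ball of radius $r/2$. Expand $P$ in orthonormal tensor Legendre polynomials on $Q$. There are at most $(N+1)^d$ terms, and each basis polynomial has coefficient sum at most $C^N$. Hence $|P|_1\le C^N\|P\|_{L^2(Q)}$. Let $\chi_B$ be the translate of $\chi$ to $B$. Then
$$\|P\|_{L^2(Q)}^2\le\langle P,\chi_BP\rangle\le\|P\|_{*,B}\|\chi_BP\|_m\le C^N\|P\|_{*,B}|P|_1 .$$
These two inequalities imply (S.9).

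**Upper bound.** Let $\theta'\in\widehat\Theta$ and $\varepsilon=\Upsilon/\sqrt n$, and take $u$ and $B$ from Lemma 2. The function $f=Ku$ extends from $\mathcal S$ to an entire function on $\mathbb C^d$ with $|f(z)|\le Ce^{|z|^2/\rho^2}$.

Let $P$ be its Taylor polynomial of degree $N\ge4$ at zero. For $s\in\mathcal S$, apply Cauchy's inequality to $z\mapsto f(zs)$ on the circle $|z|=\sqrt N$. This gives $\sup_{\mathcal S}|f-P|\le C^NN^{-N/2}$. By (S.2), $\|P\|_{*,B}\le\varepsilon+C^NN^{-N/2}$. Then (S.9) gives
$$\sup_{\mathcal S}|Ku|\le C^N(\varepsilon+N^{-N/2}).$$
Take $N=\lceil2\log n/\log\log n\rceil$, so that $N^{-N/2}\le n^{-1/2}$ for large $n$. By (S.3),

$$\mathbb E\sup_{\theta'\in\widehat\Theta}|\langle\alpha',\beta'\rangle-\mathcal E|\le n^{-1/2}\exp\Big(\frac{C\log n}{\log\log n}\Big).\tag{S.10}$$

This proves the bound for the NIE, and Lemma 1 gives it for the NDE.

**Lower bound.** Let $D_0$ be the diameter of $\mathcal S$, and put $G(s)=e^{-|s|^2/\rho^2}$. In multi-index notation, write
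$$P(s)=(1-|s|^2/D_0^2)^N=\sum_\iota p_\iota s^\iota,\qquad|P|_1\le C^N .$$
Define a linear functional on polynomials of degree at most $4N$ by
$$x^\iota\longmapsto\iota!\,(\rho^2/2)^{|\iota|}p_\iota .$$
Since $p_\iota=0$ for $|\iota|>2N$, (S.9) shows that its norm with respect to $\|\cdot\|_{*,B_*}$ is at most $C^N(2N)!$. By the Hahn–Banach theorem and reflexivity, it is represented by some $g\in H_0^m(B_*)$ with $\|g\|_m\le C^N(2N)!$.

Put $u_0=g/(\sigma_\eta^2G)$. On $\mathcal S$ we have
$$Ku_0(s)=G(s)\int e^{2s\cdot x/\rho^2}g(x)\,dx .$$
Expanding the exponential through degree $4N$ produces exactly $G(s)P(s)$. Bounding the remainder gives
$$\sup_{\mathcal S}|Ku_0-GP|\le\frac{C^N(2N)!}{(4N)!}\le\frac{C^N}{(2N)!}.$$

Let $c_3=r^2/(4D_0^2)$, so that $0\le P\le e^{-c_3N}$ on $\mathcal S\setminus B(0,r/2)$. For a small constant $c_2$, put $\lambda=c_2n^{-1/2}e^{c_3N}$ and
$$\alpha=c_2\chi,\qquad\beta=\lambda\chi GP,\qquad\nu=-\beta-\lambda\sigma_M^2u_0 .$$
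Then $\Psi_\theta=\lambda\sigma_M^2(\chi GP-Ku_0)$, and so
$$\|\Psi_\theta\|\le C\lambda e^{-c_3N}=Cc_2n^{-1/2}.$$

Choose $N=\lfloor\log n/(8\log\log n)\rfloor$. For large $n$ we have $(2N)!\le n^{1/4}$, and therefore
$$\|\beta\|_m+\|\nu\|_m\le\lambda C^N(2N)!\le n^{-1/4+o(1)}.$$
Thus Lemma 3 applies for small $c_2$ and large $n$. Finally, $P\ge0$ on $\mathcal S$, and $\chi^2GP\ge c$ on a ball of radius $cN^{-1/2}$. Hence
$$\langle\alpha,\beta\rangle\ge c\lambda N^{-d/2}\ge n^{-1/2}\exp\Big(\frac{c\log n}{\log\log n}\Big)$$
for large $n$. ∎

## S7 Proof of Theorem 3

Part (i) follows from Lemma 1, since $\theta\in\widehat\Theta$ implies $\mathcal E\in\widehat{\rm CI}$.

For part (ii), the upper bounds in Sections S5 and S6 were proved for the estimators of Section 3. The length of $\widehat{\rm CI}$ is at most $2\sup_{\theta'\in\widehat\Theta}|\langle\alpha',\beta'\rangle-\mathcal E|$, so (S.8) and (S.10) also bound its expectation.

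Part (iii) is the last assertion of Lemma 3, applied to the parameters constructed for the NIE lower bounds in Sections S5 and S6. ∎
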